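# ODD ORDER OBSTACLE PROBLEMS IN A SLAB: WELL-POSEDNESS, AND THE CRITICAL DIMENSION FOR $\partial_1(-\Delta)^m$

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study obstacle problems of order $2m+1\ge3$ in the slab $(0,1)\times\mathbb R^{d-1}$, $d\ge2$, with $m+1$ Dirichlet conditions on one face and $m$ on the other. The obstacle is of class $W^{2,\infty}$ and lies below a negative constant outside a compact subset of the slab. For normalized operators with smooth coefficients whose principal symbol $ip$ satisfies $\partial p/\partial\xi_1\ge\kappa|\xi|^{2m}$, we prove existence, uniqueness and stability after a large zero order term is added. No such term is needed for homogeneous operators with constant coefficients. For $\partial_1(-\Delta)^m$ and forces in $L^2\cap L^\infty$, the second derivatives of the solution are locally of bounded mean oscillation. They are locally bounded for all such data if and only if $d\le\max\{2,2m-2\}$.

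**Key words:** Variational inequalities, Odd order boundary value problems, Obstacle problems, Projection method, Sensitivity analysis, Regularity.

**AMS subject classifications:** 49J40, 35R35, 35G15, 35B65, 49K40.

## 1. INTRODUCTION

The theory of elliptic obstacle problems, which have even order, rests on two results. The theorem of Lions and Stampacchia [12] gives existence, uniqueness and stability. For powers of the Laplacian, the solution also has locally bounded second derivatives, however large the dimension. This is due to Frehse [7,8] for orders two and four and to Schild [17] for higher orders; see also [3,5].

Noor [14,15] introduced the general variational inequality $\langle Tu,g(v)-g(u)\rangle\ge0$ in order to reach problems of odd order. His example is $Tu=-u'''$ on an interval, with $g=d/dx$, and the corresponding obstacle problem is still the leading application in the survey [16]. However, the existence theorem of [15] requires $T$ to be strongly monotone and Lipschitz continuous on one Hilbert space. This hypothesis is not available for an odd order operator, whose leading part is skew-symmetric. In several variables there is a second difficulty: such an operator is never elliptic, and it transports singularities. Variational inequalities have been solved for first order operators [13] and for third order equations of pseudoparabolic type [9]. We know of no counterpart, in several variables, of the two results above for the operators considered here.

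In this paper we obtain both counterparts in a slab, for $W^{2,\infty}$ obstacles which stay below a negative constant outside a compact set. We prove well-posedness for $L+\lambda$, where $L$ is any operator of order $2m+1$ satisfying the symbol condition (2.1) and $\lambda$ is large. If $L$ is homogeneous with constant coefficients, $\lambda=0$ is allowed. Our main result concerns $\partial_1(-\Delta)^m$, which for $m=1$ is, up to sign, the Zakharov–Kuznetsov operator. For forces in $L^2\cap L^\infty$, the second derivatives of the solution are always locally in BMO, and

$$\text{all solutions belong to } C^{1,1}_{\rm loc}\quad\Longleftrightarrow\quad d\le\max\{2,\,2m-2\}.$$

Thus the analogue of Frehse's theorem holds in the plane, but for orders three and five it fails in $\mathbb R^3$, even with a $C^\infty$ obstacle and no force. Each contact leaves a wake behind it, and the curvatures of infinitely many wakes can add up.

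Several tools are borrowed. The monotone weight is Kato's smoothing multiplier [10]; see [6] for odd order equations on an interval. The multiplier $\partial_1$ is the operator $g$ of [15]. Penalization goes back to [11], and the use of mean values on the contact set follows [3,8]. The regularity theory rests on two new ingredients, an estimate of the reaction in tubes (Lemma 5.3) and the superposition of wakes (Section 6).

Section 2 contains the formulation and the linear theory. Existence and uniqueness are proved in Section 3, together with a projection algorithm, and sensitivity is treated in Section 4. The regularity theorem is proved in Section 5 and its sharpness in Section 6.

## 2. VARIATIONAL INEQUALITY FORMULATION

Let $m\ge1$ and $d\ge2$. We write $x=(x_1,x')$, $\Omega=(0,1)\times\mathbb R^{d-1}$ and $\Omega_b=(0,b)\times\mathbb R^{d-1}$. The norms of $H^k(\Omega)$ and $H^k(\Omega_b)$ are $\|\cdot\|_k$ and $\|\cdot\|_{k,b}$, and $H^\infty=\bigcap_kH^k(\Omega)$. The bracket $\langle\cdot,\cdot\rangle$ is the $L^2$ product or the corresponding duality. The operators $\nabla'$ and $\Delta'$ act on $x'$.

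Let $L=\sum_{|\alpha|\le2m+1}a_\alpha(x)\partial^\alpha$ have real smooth coefficients, bounded together with all their derivatives. We denote its principal symbol by $ip(x,\xi)$ and assume that, for some $\kappa>0$,

$$\frac{\partial p}{\partial\xi_1}(x,\xi)\ge\kappa|\xi|^{2m},\qquad p(x,e_1)=1.\tag{2.1}$$

The second condition is a normalization, obtained by dividing by a positive function. The model is $L=\partial_1(-\Delta)^m$, with $p=\xi_1|\xi|^{2m}$. For $T=L+\lambda$ we consider the problem

$$\begin{gathered}Tu\ge f,\qquad u\ge\psi,\qquad (Tu-f)(u-\psi)=0\quad\text{in }\Omega,\\ \partial_1^ju|_{x_1=0}=0\ \ (0\le j\le m),\qquad \partial_1^ju|_{x_1=1}=0\ \ (0\le j\le m-1).\end{gathered}\tag{2.2}$$

For $m=1$ we thus prescribe $u$ at $x_1=1$, whereas the example in [15] prescribes $u'$.

For $0<\delta<1/4$, let $\eta_\delta(x_1)$ be smooth and nonincreasing, equal to $1$ for $x_1\le1-2\delta$ and to $0$ for $x_1\ge1-\delta$, with $|\eta_\delta^{(j)}|\le C_j\delta^{-j}$. The boundary conditions are expressed by the space

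$$X=\{u\in H_0^m(\Omega):\ \eta_\delta u\in H_0^{m+1}(\Omega)\text{ for all }\delta\}.$$

If $u\in X$, then $Tu\in H^{-m}(\Omega_b)$ for all $b<1$.

**Definition 2.1:**

(a) An obstacle $\psi\in W^{2,\infty}(\Omega)$ is *admissible* if $\psi\le-c<0$ outside a compact set $K_0\subset\Omega$.

(b) For $f\in H^{-m}(\Omega)$, a *solution* of (2.2) is a function $u\in X$ such that $u\ge\psi$ a.e., the *reaction* $\mu=Tu-f$ is a nonnegative measure, and

$$\langle\mu,\chi u\rangle=\int\chi\psi\,d\mu,\quad\text{for all }\chi\in C_c^\infty(\Omega).\tag{2.3}$$

Let $0\le\chi\in C_c^\infty(\Omega)$ and $w\in H^m_{\rm loc}$. If $w\ge\theta$ near $\operatorname{supp}\chi$, with $\theta$ continuous, then mollification of $w$ gives

$$\langle\mu,\chi w\rangle\ge\int\chi\theta\,d\mu.\tag{2.4}$$

In particular, the pairing is the usual integral when $w$ is continuous. For continuous $u$, condition (2.3) says that $u=\psi$ on $\operatorname{supp}\mu$.

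The next lemma shows that $T$ is coercive with respect to a multiplication operator $g(u)=\varphi u$. Unlike differentiation, this $g$ preserves positivity.

**Lemma 2.1:** *There exist $\lambda_0\ge0$, $c_0>0$ and a smooth function $\varphi(x_1)$ on $[0,1]$, with $\varphi'<0$ and $\varphi(1)=0$, such that the following hold for $\lambda\ge\lambda_0$.*

(a) *The form $\langle Tw,\varphi w\rangle$ on $H_0^{m+1}$ extends to a bounded quadratic form $Q$ on $H_0^m$, and $Q(w)\ge c_0\|w\|_m^2$.*

(b) *$\langle Tw,-\varphi\Delta'w\rangle\ge c_0\|\nabla'w\|_m^2-C\|w\|_m^2$ for $w\in H^\infty\cap H_0^{m+1}$.*

(c) *$\langle Tw,\varphi\eta_\delta^2w\rangle\to Q(w)$ as $\delta\to0$, for $w\in X$.*

*If $L$ is homogeneous with constant coefficients, one may take $\lambda_0=0$ and $\varphi=1-x_1$.*

**Proof:** The operator

$$S=\tfrac12(\varphi L+L^*\varphi)=\tfrac12\varphi(L+L^*)+\tfrac12[L^*,\varphi]$$

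has order $2m$. Its principal symbol is $-\frac12\varphi'\,\partial p/\partial\xi_1+\varphi q$, where $q$ does not depend on $\varphi$. We have $Q(w)=\langle Sw,w\rangle+\lambda\int\varphi w^2$.

Since the coefficient of $\partial_1^{2m+1}$ is constant, for $j\ge2$ we can write

$$\partial_jTw=T\partial_jw+\sum_{k\ge2}R_{jk}\partial_kw+R_jw,$$

where $R_{jk}$ and $R_j$ have order at most $2m$. With $z=\nabla'w$ and $R=(R_{jk})$, it follows that

$$\langle Tw,-\varphi\Delta'w\rangle\ge\langle(S+\varphi R)z,z\rangle+\lambda\int\varphi|z|^2-C\|w\|_m\|z\|_m.$$

Take $\varphi=e^{-Nx_1}-e^{-N}$, so that $-\varphi'\ge N\varphi$. For large $N$, both $S$ and the system $S+\varphi R$ are uniformly strongly elliptic on $\overline\Omega$. Poincaré's inequality near $x_1=1$ gives $\|z\|_0^2\le\varepsilon\|z\|_m^2+C_\varepsilon\int\varphi|z|^2$ on $H_0^m$. Hence Gårding's inequality yields (a) and (b) for large $\lambda$.

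In the homogeneous constant coefficient case, with $\varphi=1-x_1$, the operators $R_{jk},R_j$ vanish and $S$ has the full symbol $\frac12\partial p/\partial\xi_1$. Plancherel's theorem and Poincaré's inequality then give (a) and (b) for all $\lambda\ge0$.

For (c), write $\eta=\eta_\delta$ and

$$\langle Tw,\varphi\eta^2w\rangle=Q(\eta w)-\langle[L,\eta]w,\varphi\eta w\rangle.$$

In the layer $D_\delta=\{1-2\delta<x_1<1\}$ we have $\varphi\le C\delta$ and

$$\|\partial^\alpha w\|_{L^2(D_\delta)}\le C\delta^{m-|\alpha|}\|\nabla^mw\|_{L^2(D_\delta)},\qquad|\alpha|\le m.$$

Thus $\eta w\to w$ in $H^m$. After integration by parts, the commutator term is a sum of integrals $\int_{D_\delta}b_{\alpha\beta}\,\partial^\alpha w\,\partial^\beta w$, with $|\alpha|,|\beta|\le m$ and $|b_{\alpha\beta}|\le C\delta^{|\alpha|+|\beta|-2m}$. It is therefore bounded by $C\|\nabla^mw\|^2_{L^2(D_\delta)}$, which tends to zero. ∎

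From now on $\lambda\ge\lambda_0$.

**Lemma 2.2:** *For $F\in L^2(\Omega)$, the equation $Tu=F$ has a unique solution $u=GF\in X$. It satisfies*

$$c_0\|u\|_m^2\le\langle F,\varphi u\rangle\tag{2.5}$$

*and, with positive constants $C_i$ depending on $T$ and $\delta$,*

$$\|\nabla'u\|_m^2+\|u\|^2_{m+1,1-2\delta}\le\langle F,\ C_1\varphi u-C_2\varphi\Delta'u+C_3\eta_\delta^2\partial_1u\rangle.\tag{2.6}$$

**Proof:** Uniqueness and (2.5) follow from Lemma 2.1 (a), (c). For existence, put $E=(-\Delta)^{m+1}$, and suppose first that $u\in H^\infty\cap H_0^{m+1}$ and $\varepsilon Eu+Tu=F$.

Expand $\langle Eu,\varphi u\rangle=\int\nabla^{m+1}u\cdot\nabla^{m+1}(\varphi u)$. The term containing $\varphi'$ is a multiple of $\int\varphi'\partial_1|\nabla^mu|^2$. One integration by parts in $x_1$ bounds this term, and those with higher derivatives of $\varphi$, by $C\|u\|_m^2$. The same applies to $\nabla'u$. For small $\varepsilon$, Lemma 2.1 therefore gives

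$$\tfrac{c_0}2\|u\|_m^2+\varepsilon\int\varphi|\nabla^{m+1}u|^2\le\langle F,\varphi u\rangle,\tag{2.7}$$

$$\tfrac{c_0}2\|\nabla'u\|_m^2\le\langle F,-\varphi\Delta'u\rangle+C\|u\|_m^2.\tag{2.8}$$

Next we test with $z=\eta^2\partial_1u\in H_0^m$, where $\eta=\eta_\delta$. Put $J=\|u\|_m+\|\nabla'u\|_m$. Then $\|z\|_m\le C\|\eta\partial_1^{m+1}u\|_0+C_\delta J$. Every term of $T$ other than $(-1)^m\partial_1^{2m+1}$ contains a tangential derivative or has order at most $2m$, and so contributes at most $CJ\|z\|_m$. The remaining term gives, by the same expansion as above,

$$\langle\partial_1^{m+1}u,\partial_1^mz\rangle\ge\|\eta\partial_1^{m+1}u\|_0^2-C_\delta\|u\|_m^2.$$

Finally, $\langle Eu,z\rangle$ is a positive combination of terms $\langle(-\partial_1^2)^ky,\eta^2\partial_1y\rangle$, where $0\le k\le m+1$ and $y$ is a tangential derivative of $u$ of order $m+1-k$. For $k=0$ the term is $-\frac12\int(\eta^2)'y^2$. For $k\ge1$ it equals

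$$-\int\partial_1^{k+1}y\ \partial_1^{k-1}(\eta^2\partial_1y)=\tfrac12\int_{x_1=0}|\partial_1^ky|^2\,dx'+O_\delta\big(\|u\|^2_{m+1,1-\delta}\big),$$

and the boundary term has the favorable sign. Consequently

$$\tfrac12\|\eta\partial_1^{m+1}u\|_0^2\le\langle F,\eta^2\partial_1u\rangle+C_\delta\Big(J^2+\varepsilon\int\varphi|\nabla^{m+1}u|^2\Big).\tag{2.9}$$

A positive combination of (2.7)–(2.9) gives (2.6), with constants independent of $\varepsilon$.

If $\lambda$ is replaced by a sufficiently large $\lambda'$, the regularized equation is solvable in $H_0^{m+1}$ by the Lax–Milgram lemma. Estimate (2.7) holds for weak solutions and gives $\|u\|_0\le C\|F\|_0$ uniformly for $\lambda'\ge\lambda$. The method of continuity then gives solvability for $\lambda'=\lambda$. By elliptic regularity, $u\in H^\infty$ if $F\in H^\infty$.

The right side of (2.6) is at most $C\|F\|_0J$, so the solutions are bounded in the norms on the left of (2.5) and (2.6). Letting $\varepsilon\to0$, approximating $F$ in $L^2$ and passing to weak limits, we obtain the lemma. ∎

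## 3. EXISTENCE THEORY

In this section we solve (2.2) by applying the fixed point technique to the reaction.

**Theorem 3.1:** *Let (2.1) hold and let $\lambda\ge\lambda_0$. For every $f\in L^2(\Omega)$ and every admissible $\psi$, problem (2.2) has a unique solution. For each $b<1$,*

$$\|u\|_m^2+\|\nabla'u\|_m^2+\|u\|_{m+1,b}^2+\int\varphi\,d\mu\le C\big(\|u\|_0+\|f\|_0+\|f\|_0^2\big),\tag{3.1}$$

*where $C$ depends only on $T,b,c,K_0$ and a bound for $\|\psi\|_{W^{2,\infty}}$. In particular, the left side is bounded in terms of these quantities and $\|f\|_0$.*

**Proof:**

**Uniqueness:** Let $u_i$ be solutions for $f_i\in H^{-m}$ and $\psi_i$, $i=1,2$, and put $w=u_1-u_2$. By (2.3) and (2.4), for $0\le\chi\in C_c^\infty(\Omega)$,

$$\langle\mu_1-\mu_2,\chi w\rangle\le\int\chi(\psi_1-\psi_2)\,d(\mu_1-\mu_2).$$

Take $\chi=\chi_k\varphi\eta_\delta^2$, where $0\le\chi_k\le1$ are the usual cutoffs at $\partial\Omega$ and at infinity, for which $\chi_kz\to z$ in $H^m$ whenever $z\in H_0^m$. Let $k\to\infty$ and then $\delta\to0$. Lemma 2.1 gives

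$$c_0\|w\|_m^2\le\langle f_1-f_2,\varphi w\rangle+\|\psi_1-\psi_2\|_{L^\infty}\int\varphi\,d(\mu_1+\mu_2),\tag{3.2}$$

where the last term is absent if $\psi_1=\psi_2$. This proves uniqueness.

**Existence:** Let $Y=L^2(\Omega,\varphi\,dx)$. By (2.5), $G$ extends to a bounded map $Y\to H_0^m$ which is monotone on $Y$. For $\tau>0$, let $\ell$ be the norm of $\tau+G$ on $Y$, and define

$$\Phi(\mu)=\big[\mu-\rho\,(\tau\mu+G(f+\mu)-\psi)\big]_+,\qquad0<\rho<2\tau/\ell^2.\tag{3.3}$$

Since $\psi_+\in L^2$, the map $\Phi$ takes $Y$ into itself. It is a contraction with constant $(1-2\rho\tau+\rho^2\ell^2)^{1/2}$. Its fixed point $\mu_\tau$ and $u_\tau=G(f+\mu_\tau)$ satisfy

$$\tau\mu_\tau=(\psi-u_\tau)_+.$$

The set $\{u_\tau<\psi\}$ has finite measure, because $\psi$ is admissible. Hence $\mu_\tau\in H_0^1\cap W^{1,1}$, and Lemma 2.2 applies with $F=f+\mu_\tau$.

Choose $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge\psi+c$, and put

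$$N_\tau=\|u_\tau\|_{L^2(\operatorname{supp}\zeta)}+\|f\|_0+\|f\|_0^2.$$

We have

$$\mu_\tau u_\tau=\mu_\tau\psi-\tau\mu_\tau^2\le\mu_\tau\zeta-c\mu_\tau-\tau\mu_\tau^2,$$

$$\int\varphi\mu_\tau\zeta=\langle u_\tau,T^*(\varphi\zeta)\rangle-\langle f,\varphi\zeta\rangle\le CN_\tau.$$

Thus (2.5) yields

$$\|u_\tau\|_m^2+\int\varphi\mu_\tau+\tau\int\varphi\mu_\tau^2\le CN_\tau.\tag{3.4}$$

In particular, $N_\tau$ is bounded. On $\{\mu_\tau>0\}$ we have $\nabla u_\tau=\nabla\psi-\tau\nabla\mu_\tau$. Therefore

$$\langle\mu_\tau,-\varphi\Delta'u_\tau\rangle=-\int\varphi\mu_\tau\Delta'\psi-\tau\int\varphi|\nabla'\mu_\tau|^2,$$

$$\langle\mu_\tau,\eta_\delta^2\partial_1u_\tau\rangle=\int\eta_\delta^2\mu_\tau\partial_1\psi+\frac\tau2\int(\eta_\delta^2)'\mu_\tau^2.$$

These two quantities, and also $\langle\mu_\tau,\varphi u_\tau\rangle$, are at most $C_\delta\int\varphi\mu_\tau$. We insert them in (2.6) and treat the terms with $f$ by Young's inequality. This gives

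$$\|\nabla'u_\tau\|_m^2+\|u_\tau\|^2_{m+1,1-2\delta}\le C_\delta N_\tau.\tag{3.5}$$

Along a sequence $\tau\to0$, the functions $u_\tau$ converge to some $u\in X$, weakly in $H_0^m$ and in each $H^{m+1}(\Omega_b)$, and strongly in $H^m_{\rm loc}$. Then $\mu_\tau\to\mu=Tu-f\ge0$, weakly in $H^{-m}(\Omega_b)$ and as measures.

By (3.4), $\int\varphi(\psi-u_\tau)_+^2\le C\tau$, so $u\ge\psi$. For $0\le\chi\in C_c^\infty(\Omega)$, the inequality $\langle\mu_\tau,\chi u_\tau\rangle\le\int\chi\psi\mu_\tau$ passes to the limit, and the opposite inequality is (2.4). This proves (2.3). Estimate (3.1) follows from (3.4) and (3.5). ∎

The proof gives an algorithm in which only linear problems are solved.

**General Algorithm 3.1:** Fix $\tau$ and $\rho$ as in (3.3).

- (i) Start with $\mu^0=0$.
- (ii) At step $k$, find $u^k\in X$ with $Tu^k=f+\mu^k$.
- (iii) Put $\mu^{k+1}=[\mu^k-\rho(\tau\mu^k+u^k-\psi)]_+$ and return to (ii).

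The iterates $u^k$ converge geometrically to $u_\tau$ in $H^m$. By uniqueness, the whole family $u_\tau$ converges to $u$ in $H^m_{\rm loc}$ as $\tau\to0$.

## 4. SENSITIVITY ANALYSIS

As in Dafermos [4] and Noor [15], we now let both the operator and the feasible set vary. We write $|T-\tilde T|$ for the largest $C^m(\overline\Omega)$ norm of a coefficient of $T-\tilde T$.

**Theorem 4.1:** *Let $(T,f,\psi)$ and $(\tilde T,\tilde f,\tilde\psi)$ satisfy the hypotheses of Theorem 3.1, with solutions $u$ and $\tilde u$. Then*

$$\|u-\tilde u\|_m\le C\big(|T-\tilde T|+\|f-\tilde f\|_{-m}+\|\psi-\tilde\psi\|_{L^\infty}^{1/2}\big).$$

*If $\psi-\tilde\psi\in H_0^{m+1}$, the last term may be replaced by $\|\psi-\tilde\psi\|_{m+1}$. The constant depends only on $T$, $\tilde T$ and the bounds (3.1) for the two solutions.*

**Proof:** The operator $T-\tilde T$ does not contain $\partial_1^{2m+1}$. Hence

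$$\|(T-\tilde T)\tilde u\|_{-m}\le C|T-\tilde T|\,(\|\tilde u\|_m+\|\nabla'\tilde u\|_m).$$

Now $\tilde u$ solves the problem for $T$ with obstacle $\tilde\psi$ and force $\tilde f+(T-\tilde T)\tilde u$. The weights of both operators are comparable to $1-x_1$, so (3.1) and (3.2) give the first assertion.

If $\zeta=\tilde\psi-\psi\in H_0^{m+1}$, then $\tilde u-\zeta$ solves the problem with obstacle $\psi$ and with $T\zeta$ subtracted from the force. We apply (3.2) again. ∎

## 5. REGULARITY THEORY

In the rest of the paper,

$$T=\partial_1A,\qquad A=(-\Delta)^m,\qquad f\in L^2(\Omega)\cap L^\infty(\Omega).$$

The obstacle is admissible, $u$ is the solution of (2.2), and $v=\partial_1u$. Thus $Av=f+\mu$. The constants in this section depend on the data only through $c$, $K_0$ and bounds for $\|f\|_0$, $\|f\|_{L^\infty}$ and $\|\psi\|_{W^{2,\infty}}$.

We use the local $W^{2m,q}$ and Schauder estimates for $A$, in the interior and at a flat boundary with zero Dirichlet data [1]. We also use Boggio's theorem [2], which states that the Dirichlet Green function of $A$ in a ball is positive.

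**Lemma 5.1:** *Let $z\in\partial\Omega$ and $D=B_{1/2}(z)\cap\Omega$. Let $y\in H^m(D)$ have zero Dirichlet data on $\partial\Omega$, and let $Ay\ge-M$ in $D$, where $M\ge0$. Then*

$$y\ge-C\big(M+\|y\|_{H^m(D)}\big)\operatorname{dist}(\cdot,\partial\Omega)\quad\text{in }B_{1/8}(z)\cap\Omega.$$

**Proof:** Let $\Pi\supset\Omega$ be the half-space bounded by the face containing $z$. Take $0\le\chi\in C_c^\infty(B_{1/2}(z))$, equal to $1$ on $B_{1/4}(z)$. Then $F=\chi(Ay+M)$ is a nonnegative functional, of norm at most $C(M+\|y\|_{H^m(D)})$, on the completion of $C_c^\infty(\Pi)$ for the norm $\|\nabla^m\cdot\|_{L^2}$. Let $y_1$ solve $Ay_1=F$ in this space.

The function $y_1$ is the limit of the Dirichlet solutions in increasing balls exhausting $\Pi$. So $y_1\ge0$ by Boggio's theorem. In $B_{1/4}(z)\cap\Omega$ we have $A(y-y_1)=-M$, with zero Dirichlet data on the face. The boundary estimates bound $\nabla(y-y_1)$ in $B_{1/8}(z)\cap\Omega$, and the result follows. ∎

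**Lemma 5.2:** *There is $a\in(0,1/8)$ such that $u\ge\psi+c/2$ and $\mu=0$ outside $\Omega_*=\{2a\le x_1\le1-2a\}$. Hence $\mu(\Omega)\le C$. Moreover,*

$$Au=\omega(x')+\int_0^{x_1}f(t,x')\,dt+\Theta,\tag{5.1}$$

*where $|\omega|\le C$ and $\Theta$ is the nonnegative measure defined by*

$$\langle\Theta,\chi\rangle=\int\!\!\int_{y_1}^1\chi(t,y')\,dt\,d\mu(y).$$

**Proof:** Lemma 5.1, applied to $v$, gives $v\ge-C$ near $x_1=0$, so that $u\ge-Cx_1$. Thus $u\ge\psi+c/2$ in a layer along this face, and $\mu=0$ there by (2.3) and (2.4).

In this layer $Av=f$. So $v$ is locally bounded in $W^{2m,q}$ up to $x_1=0$, for all $q<\infty$, uniformly in $x'$. Write $A=(-\Delta')^m+\partial_1A_1$, where $A_1$ has order $2m-1$. Since $u=\int_0^{x_1}v\,dt$, in the layer we obtain

$$Au=A_1v+\int_0^{x_1}(f-\partial_1A_1v)\,dt=\omega+\int_0^{x_1}f\,dt,\qquad\omega=(A_1v)(0,\cdot).$$

The function $\omega$ is bounded. The two sides of (5.1) agree in the layer and have the same $x_1$-derivative in $\Omega$, so they are equal.

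In particular, $Au\ge-C$. Lemma 5.1, now applied to $u$, gives $u\ge-C(1-x_1)$ near the other face, and we conclude as before. The mass bound follows from (3.1). ∎

We next represent $u$ by a potential. Fix $z'\in\mathbb R^{d-1}$, let $Z_R=\{x\in\Omega:|x'-z'|<R\}$, and let $\mu_0$ be the restriction of $\mu$ to $Z_4$. Let $\Gamma$ be the standard radial fundamental solution of $A$, and put $V=\Gamma*\mu_0$.

Then $A(v-V)=f$ in $Z_4$, and $V$ is smooth near $x_1=0$. Hence $v-V$ is bounded in $W^{2m,q}(Z_3\cap\Omega_b)$, for $b<1$ and $q<\infty$. For $m\ge2$ this gives

$$u=\int_0^{x_1}V(t,x')\,dt+H,\qquad\|H\|_{C^3(Z_3\cap\Omega_b)}\le C_b,\tag{5.2}$$

uniformly in $z'$.

Suppose now that

$$s:=d+1-2m\ge0.$$

This always holds for $m=1$. If $m\ge2$, then $|\nabla^2\Gamma|\le C|x|^{-s-1}$, $|\nabla^3\Gamma|\le C|x|^{-s-2}$, and $-\Delta\Gamma=c_1|x|^{-s-1}$ with $c_1>0$. From (5.1) for $m=1$, and from (5.2) for $m\ge2$, we obtain

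$$|\Delta u+W|\le C_b\quad\text{in }Z_3\cap\Omega_b,\tag{5.3}$$

where the nonnegative function $W$ is given by

$$W=\Theta\quad(m=1),\qquad W(x)=c_1\int\!\!\int_0^{x_1}|(t,x')-y|^{-s-1}\,dt\,d\mu_0(y)\quad(m\ge2).$$

Thus $u$ is locally the sum of a superharmonic function and a quadratic polynomial. We use its lower semicontinuous representative. The contact set $I=\{u=\psi\}$ is then a closed subset of $\Omega_*$.

**Lemma 5.3:** *Let $s\ge0$. Then $\operatorname{supp}\mu\subset I$, and*

$$\int_{B_r(x)}|\Delta u|\le Cr^d,\quad\text{for }x\in I,\ r\le a/2.\tag{5.4}$$

*Every tube $P=\{y\in\Omega:|y'-y_0'|\le r\}$ satisfies*

$$\mu(P)\le Cr^s.\tag{5.5}$$

*Every line parallel to $e_1$ has $\mu$-measure zero.*

**Proof:** Up to an error $O(r^2)$, the radial mollifications of $u$ increase to $u$ as their radius $r$ decreases. They also converge in $H^m_{\rm loc}$. Hence $\langle\mu,\chi u\rangle=\int\chi u\,d\mu$ for $\chi\ge0$. By (2.3), $u=\psi$ holds $\mu$-a.e., and so $\operatorname{supp}\mu\subset I$.

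Let $x\in I$ and take $z'=x'$. Since $u\ge\psi$ and $\psi\in W^{2,\infty}$, the mean of $u$ over $\partial B_{2r}(x)$ is at least $u(x)-Cr^2$. By Green's formula this means that

$$\int_0^{2r}t^{1-d}\int_{B_t(x)}(-\Delta u)\,dy\,dt\le Cr^2.$$

Using (5.3) and $W\ge0$, we obtain

$$\int_{B_r(x)}W\le Cr^d,\qquad r\le a/2,\tag{5.6}$$

and hence (5.4).

Since $\mu$ is finite, it suffices to prove (5.5) when $r\le a/6$ and $\mu(P)>0$. Choose a point $x$ of the compact set $P\cap\operatorname{supp}\mu$ with the *largest* first coordinate, and take $z'=x'$. Every $y\in P\cap\operatorname{supp}\mu$ then satisfies $y_1\le x_1$ and $|y'-x'|\le2r$.

If $m=1$, the segment $(x_1,x_1+r)\times\{y'\}$ lies in $B_{3r}(x)$ for every such $y$. Thus $r\mu(P)\le\Theta(B_{3r}(x))\le Cr^d$, which is (5.5).

If $m\ge2$, let $\xi\in B_r(x)$ with $\xi_1\ge x_1$. Integrating only over $t\in(y_1-a,y_1)$ in the definition of $W$, we get

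$$W(\xi)\ge c_1\,\mu(P)\int_0^a(t^2+9r^2)^{-(s+1)/2}\,dt.$$

By (5.6), $\mu(P)\le Cr^s$ if $s>0$, and $\mu(P)\le C/\log(1/r)$ if $s=0$. In all cases $\mu(P)\to0$ as $r\to0$, which proves the last assertion. ∎

We can now prove the regularity theorem.

**Theorem 5.1:** *Let $T=\partial_1(-\Delta)^m$, let $f\in L^2\cap L^\infty$, and let $\psi$ be admissible. The solution of (2.2) has the following properties.*

(a) *$\nabla^2u\in{\rm BMO}_{\rm loc}(\Omega)$. Hence $u\in C^{1,\gamma}_{\rm loc}(\Omega)$ for all $\gamma<1$. Also $|\nabla u|\le C$ on $\Omega_*$.*

(b) *If $u(x_0)=\psi(x_0)$, then $0\le u-\psi\le C|x-x_0|^2$ near $x_0$.*

(c) *If $m=1$, then $\Delta u\in L^\infty(\Omega)$ and $\nabla\partial_1u\in L^\infty_{\rm loc}(\Omega)$.*

(d) *If $d\le\max\{2,2m-2\}$, then $u\in C^{1,1}_{\rm loc}(\Omega)$.*

**Proof:** Suppose first that $d\le2m-2$. On bounded sets, the derivatives of $\Gamma$ of order at most one are bounded, and $|\nabla^2\Gamma|\le C(1+|\log|x||)$. The integrals of this bound over segments are uniformly bounded. By (5.2), $\nabla^2u$ is bounded in $\Omega_b$, and (a), (b) and (d) follow. In the rest of the proof $s\ge0$.

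(a) For $m=1$, estimate (5.5) says that the projection of $\mu$ onto $\mathbb R^{d-1}$ has a bounded density. Hence $\Theta$ is bounded, and so is $\Delta u$, by (5.1). The Calderón–Zygmund theorem gives the BMO bound.

For $m\ge2$, differentiating (5.2) gives, in $Z_3\cap\Omega_b$,

$$|\nabla^3u(x)|\le C+C\int|x'-y'|^{-s-1}\,d\mu_0(y).$$

Since $s+1<d-1$, the mean of $|x'-y'|^{-s-1}$ over $B_r(x_0)$ is at most $C(r+|x_0'-y'|)^{-s-1}$. Summing (5.5) over tubes of radius $2^kr$, we find that the mean of $|\nabla^3u|$ over any ball $B_r(x_0)\subset Z_3\cap\Omega_b$ is at most

$$C+C\sum_{k\ge0}(2^kr)^{-s-1}(2^kr)^s\le C/r.$$

Poincaré's inequality gives the BMO bound.

In both cases the bound is uniform in $z'$. The remaining statements follow from (3.1), the John–Nirenberg inequality and the Sobolev embedding.

(b) Put $w=u-\psi\ge0$. Since $w(x_0)=0$ and $\Delta w\le C$, the mean of $w$ over $B_r(x_0)$ is at most $Cr^2$. Fix $q>d$. By (5.4), (a) and the John–Nirenberg inequality, the mean of $|\Delta w|^q$ over $B_r(x_0)$ is bounded. The scaled interior estimate for the Laplacian gives

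$$\sup_{B_{r/2}(x_0)}\big(w+r|\nabla w|\big)\le Cr^2,\qquad r\le a/2.\tag{5.7}$$

(c) It remains to bound $\nabla v$. Let $x\notin I$, let $t=\operatorname{dist}(x,I)\le a/8$, and let $x_0\in I$ be a nearest point. In $B_t(x)$ we have $-\Delta v=f$, and $|v-\partial_1\psi(x_0)|\le Ct$ by (5.7). The interior gradient estimate gives $|\nabla v(x)|\le C$. At points farther from $I$, the interior estimate applies directly. On $I$ we have $\nabla^2u=\nabla^2\psi$ a.e.

(d) The only case left is $m=1$, $d=2$. Here $\partial_2^2u=\Delta u-\partial_1^2u$, so (c) applies. ∎

## 6. THE CRITICAL DIMENSION

In this section we show that Theorem 5.1(d) fails in every other dimension. Let

$$d\ge3,\qquad d\ge2m-1,\qquad f=0.$$

We first show that an arbitrarily slight contact leaves a wake with curvature of order one. Let $\sigma(r)=r/(1+r)$. For $t\in(1/4,1/2)$, $\nu\in(0,1)$ and $0\le\varepsilon\le\nu/100$, put

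$$\psi_\varepsilon(x)=\varepsilon-\sigma\big(|x'|^2+\nu(x_1-t)^2\big).$$

For fixed $t$ and $\nu$, these obstacles are admissible with common $c$ and $K_0$. The constants of Sections 3–5 are therefore independent of $\varepsilon$. Let $u_\varepsilon$ be the solution and $\mu_\varepsilon$ the reaction, and put $z=(3/4,0)\in\Omega$.

**Lemma 6.1:** *Fix $t$ and $\nu$, and let $\varepsilon\downarrow0$.*

(a) *$\|u_\varepsilon\|_m+\|u_\varepsilon\|_{m+1,b}+\mu_\varepsilon(\Omega)\to0$ for each $b<1$. The support of $\mu_\varepsilon$ is nonempty and shrinks to the point $(t,0)$.*

(b) *The function $u_\varepsilon$ is smooth in $\overline\Omega$ outside the wake $\operatorname{supp}\mu_\varepsilon+[0,\infty)e_1$. It tends to zero uniformly, with all its derivatives, outside each neighborhood of the segment $[t,1]\times\{0\}$.*

(c) *For small $\varepsilon$ there are $r_\varepsilon\to0$ such that $\operatorname{supp}\mu_\varepsilon\subset\{|x'|<r_\varepsilon\}$ and*

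$$\partial_3^2u_\varepsilon(z+r_\varepsilon e_2)<-1.$$

**Proof:** (a) For $\varepsilon=0$ the solution is zero. The convergence follows from Theorem 4.1, estimate (3.1) and Lemma 5.2. By Theorem 5.1(a), the $u_\varepsilon$ are uniformly Lipschitz on $\Omega_*$, so they tend to zero uniformly there. On $\operatorname{supp}\mu_\varepsilon$ we have $\psi_\varepsilon=u_\varepsilon\to0$, which forces the support to shrink to $(t,0)$. If $\mu_\varepsilon=0$, then $u_\varepsilon=0$, which contradicts $\psi_\varepsilon(t,0)>0$.

(b) The function $v_\varepsilon=\partial_1u_\varepsilon$ solves $Av_\varepsilon=0$ in $\{x_1<2a\}$, with zero Dirichlet data on $x_1=0$. By (a) and the boundary estimates, $\omega_\varepsilon=(A_1v_\varepsilon)(0,\cdot)$ tends to zero in every $C^k(\mathbb R^{d-1})$. Outside the wake, (5.1) reads $Au_\varepsilon=\omega_\varepsilon$. Since $u_\varepsilon\to0$ in $H_0^m$, the interior and boundary estimates give (b).

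(c) By uniqueness, $u_\varepsilon$ depends only on $x_1$ and $r=|x'|$. Let $\rho$ be the maximum of $|y'|$ on $\operatorname{supp}\mu_\varepsilon$, attained at $y$. The axis has $\mu_\varepsilon$-measure zero by Lemma 5.3, so $\rho>0$. Also $\rho\to0$.

The $C^1$ function $u_\varepsilon-\psi_\varepsilon$ has a minimum at $y$. Therefore

$$\partial_ru_\varepsilon(y_1,\rho)=\partial_r\psi_\varepsilon(y_1,\rho)=-(2+o(1))\rho.$$

By continuity, there is $r_\varepsilon\in(\rho,2\rho)$ with $\partial_ru_\varepsilon(y_1,r_\varepsilon)<-\frac32r_\varepsilon$.

We show that this slope persists as $x_1$ increases. Write $v_\varepsilon=\Gamma*\mu_\varepsilon+h_\varepsilon$. Then $Ah_\varepsilon=0$ in $\Omega$, and $h_\varepsilon\to0$ in $L^1_{\rm loc}$, hence in $C^2_{\rm loc}$. By symmetry, $\nabla'h_\varepsilon=0$ on the axis. Thus $|\partial_rh_\varepsilon|\le o(1)\,r$ for $1/4\le x_1\le3/4$ and $r\le1$.

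Since $d\ge2m-1$, we have $-\Delta\Gamma\ge0$, so $\Gamma$ is radially decreasing. If $|x'|>\rho$, then $(x'-\xi')\cdot x'>0$ for all $\xi\in\operatorname{supp}\mu_\varepsilon$, and so $\partial_r(\Gamma*\mu_\varepsilon)(x)\le0$. It follows that

$$\partial_ru_\varepsilon(3/4,r_\varepsilon)=\partial_ru_\varepsilon(y_1,r_\varepsilon)+\int_{y_1}^{3/4}\partial_rv_\varepsilon(x_1,r_\varepsilon)\,dx_1<-r_\varepsilon$$

for small $\varepsilon$. Finally, $\partial_3^2u_\varepsilon=r^{-1}\partial_ru_\varepsilon$ at the point $z+r_\varepsilon e_2$. This is where $d\ge3$ is used. ∎

We now prove the main result of the paper.

**Theorem 6.1:** *Let $m\ge1$, $d\ge2$ and $T=\partial_1(-\Delta)^m$. The solution of (2.2) belongs to $C^{1,1}_{\rm loc}(\Omega)$ for every $f\in L^2\cap L^\infty$ and every admissible $\psi$ if and only if*

$$d\le\max\{2,2m-2\}.$$

*In every larger dimension, there is an admissible $\psi\in C^\infty(\overline\Omega)$, with all derivatives bounded, for which the solution with $f=0$ has unbounded second derivatives near an interior point.*

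**Proof:** Sufficiency is Theorem 5.1(d). For the converse, we add translates of the solutions of Lemma 6.1, and then find one smooth obstacle for the sum.

**Choice of the summands:** Let $J_1,J_2,\dots$ be disjoint nondegenerate closed intervals in $(1/4,1/2)$, with $J_{i+1}$ to the left of $J_i$. Let $t_i$ be the midpoint of $J_i$. Put $R_1=1$, and suppose that $R_i>0$ has been chosen. Fix smooth functions with values in $[0,1]$ as follows:

- $\chi_i(x_1)$ is supported in $J_i$ and equals $1$ near $t_i$;
- $\beta_i$ is supported in $\{x_1\ge\min J_i,\ |x'|\le R_i/2\}$ and equals $1$ near $[t_i,1]\times\{0\}$;
- $\alpha_i$ is supported where $\chi_i=\beta_i=1$ and equals $1$ near $(t_i,0)$.

With $t=t_i$, and with $\nu,\varepsilon$ to be chosen, put $u_i(x)=u_\varepsilon(x+r_\varepsilon e_2)$. Let $\psi_i$ and $\mu_i$ be the corresponding translates of $\psi_\varepsilon$ and $\mu_\varepsilon$. Define

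$$\gamma_i=\sup_{\operatorname{supp}\beta_i}\max\{-u_i,0\},\qquad\theta_i=\chi_i\psi_i+(1-\beta_i)u_i-\gamma_i\beta_i(1-\alpha_i).$$

We have $u_i\ge\psi_i\ge-\nu-(|x'|+r_\varepsilon)^2$, and $u_i\to0$ uniformly away from the axis as $\varepsilon\to0$. Hence $\limsup_{\varepsilon\to0}\gamma_i\le\nu$. By Lemma 6.1, we can choose first $\nu$ and then $\varepsilon$ so small that

1. $\|u_i\|_m+\|u_i\|_{m+1,1-2^{-i}}+\mu_i(\Omega)\le4^{-i}$;
2. $(1-\beta_i)u_i$ and $\theta_i+\chi_i\sigma(|x'|^2)$ are smooth with all derivatives bounded, and their $C^{i+1}(\overline\Omega)$ norms are at most $4^{-i}$;
3. $\alpha_i=1$ on $\operatorname{supp}\mu_i$ and on $\{\psi_i>0\}$;
4. $\operatorname{supp}\mu_i$ does not meet the axis, $u_i$ is smooth near $z$, and $\partial_3^2u_i(z)<-1$.

Using 4, choose $0<R_{i+1}<R_i/2$ such that $u_i$ is smooth in $B_{2R_{i+1}}(z)$ and

$$\operatorname{supp}\mu_i\subset\{|x'|>R_{i+1}\},\qquad\partial_3^2u_i<-1\ \text{ in }B_{2R_{i+1}}(z).\tag{6.1}$$

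This completes the induction.

**The obstacle:** We claim that, for all $i$ and $j$,

$$\theta_i\le u_i\ \text{ in }\Omega,\qquad\theta_i=u_i\ \text{ on }\operatorname{supp}\mu_j.\tag{6.2}$$

On $\operatorname{supp}\alpha_i$ we have $u_i-\theta_i=u_i-\psi_i+\gamma_i(1-\alpha_i)$. This is nonnegative, and it vanishes on $\operatorname{supp}\mu_i$. Elsewhere $u_i-\theta_i=\beta_i(u_i+\gamma_i)-\chi_i\psi_i$, which is nonnegative by 3.

Let $j\ne i$. The support of $\mu_j$ lies over $J_j$, so $\chi_i=0$ on it. Also $\beta_i=0$ on it: for $j>i$ because $J_j$ lies to the left of $J_i$, and for $j<i$ by (6.1). Hence $\theta_i=u_i$ there, and (6.2) is proved.

Let $k(x_1)\ge0$ be smooth, equal to $0$ on $[1/4,1/2]$ and to $1$ near $0$ and $1$. Define

$$u=\sum_iu_i,\qquad\mu=\sum_i\mu_i,\qquad\psi=-\sigma(|x'|^2)-k(x_1)+\sum_i\big(\theta_i+\chi_i\sigma(|x'|^2)\big).$$

By 2, the last series converges uniformly with all derivatives, and its sum is at most $1/3$. So $\psi$ is smooth, has bounded derivatives, and is admissible. By 1, $u\in X$ and $Tu=\mu\ge0$.

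Since $\sum_i\chi_i\le1$, (6.2) gives $\psi\le\sum_i\theta_i\le u$ a.e. On $\operatorname{supp}\mu_j$ we have $\chi_j=1$ and $k=0$, so $\psi=\sum_iu_i$ there, with uniform convergence. The series for $u$ and $\mu$ converge in $H^m$ and in $H^{-m}(\Omega_b)$ respectively, and each $u_i$ is continuous. Therefore, for $\chi\in C_c^\infty(\Omega)$,

$$\langle\mu,\chi u\rangle=\sum_j\sum_i\int\chi u_i\,d\mu_j=\int\chi\psi\,d\mu.$$

Thus $u$ is the solution of (2.2) for this $\psi$ and $f=0$.

**Unboundedness:** Let $z_N=z+R_{N+1}e_2$. For $i\le N$, we have $\partial_3^2u_i(z_N)<-1$ by (6.1). For $i>N$, the function $\beta_i$ vanishes in $\{|x'|>R_{N+1}/2\}$, so the $C^2$ norm of $u_i$ on this set is at most $4^{-i}$. Hence $u$ is of class $C^2$ near $z_N$, and

$$\partial_3^2u(z_N)\le-N+\tfrac13.$$

Since $z_N\to z$, the function $\partial_3^2u$ is not essentially bounded in any neighborhood of $z$. ∎

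**Remark 6.1:** In this example $\operatorname{supp}\mu\subset\{x_1\le1/2\}$, so $Tu=0$ near $z$. The solution leaves the obstacle at most quadratically, by Theorem 5.1(b), and the singularity at $z$ is carried there by the wakes. This mechanism is absent for elliptic operators, whose solutions are smooth away from the support of the reaction when $f=0$.
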